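# How Much Capable Agents Must Know: Optimal Selection Theorems under Average Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurate a world model does average-case competence force? Nayebi (2026) showed that a stochastic policy with average regret $\bar\delta$ on binary bets about $n$ transitions determines the transition kernel to mean error $O(n^{-1/2}+\bar\delta)$. We replace this sum by $\sqrt{\bar\delta/n}$ and prove that no distribution of goals scoring $n$ transitions does better. With bets in Nayebi's format, the minimax error for fixed state and action spaces is $\Theta(\sqrt{\bar\delta/n}+1/n)$ when $\bar\delta$ is bounded below $1/4$. Above $1/4$, no family of binary bets gives consistent recovery. With unequal odds, we recover whole next-state distributions to mean total variation $7\sqrt{\bar\delta/n}$ for $\bar\delta\le1/16$, whatever the numbers of states and actions. Under partial observability, the same technique recovers all predictive tests for an action sequence at once.

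## 1 Introduction

If an agent may fail on a fixed fraction of its goals, must its world model still become exact as the goals grow longer?

Richens et al. (2025) extracted a transition model from any deterministic agent with bounded regret on every goal of a given depth. Nayebi (2026, Theorem 1) allowed stochastic policies and assumed only a bound $\bar\delta$ on average regret. His *counting bets* ask whether one transition occurs at most $k$ times in $n$ attempts. They give mean entrywise error $O(n^{-1/2}+\bar\delta)$, and the second term does not shrink with $n$.

**Our contribution.** We determine the optimal rate. We keep Nayebi's environments, stochastic policies and average normalized regret. Our estimator also reads only first-action probabilities. We change the distribution of goals, which is still fixed without knowledge of the kernel.

| Goal distribution | Mean entrywise error | Result |
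|---|---|---|
| Counting bets | $O(\bar\delta+n^{-1/2})$ | Nayebi (2026) |
| Counting bets | $3\bar\delta+3\sqrt{\bar\delta}\,n^{-1/4}+7/n$ | Proposition 1 |
| Phase bets (same format) | $O\big(\sqrt{\lvert\mathcal A\rvert}\,(\sqrt{\bar\delta/n}+1/n)\big)$ | Theorem 1 |
| Stable bets (unequal odds) | $14\lvert\mathcal S\rvert^{-1}\sqrt{\bar\delta/n}$ | Theorem 2 |
| Any | at least $\frac1{14}\lvert\mathcal S\rvert^{-1}\sqrt{\bar\delta/n}$ | Theorem 3 |

Three things are new. **(i)** The error vanishes at constant average regret, up to the sharp threshold $1/4$. **(ii)** Entire next-state distributions are recovered with no dependence on dimension. **(iii)** The rate is optimal over all goal distributions and all estimators. A change of distribution is necessary, since the second row of the table is tight for counting bets.

The proofs share one principle:

> A task family selects for an accurate model when its optimal bets form an error-correcting code for the environment.

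## 2 Related Work

The closest work is Nayebi (2026), whose betting reduction we use throughout. The device of committing to a branch and then repeating a transition is due to Richens et al. (2025).

Other recent bounds assume more about the agent. With regret at most $\delta<1/2$ on *every* goal, Cifuentes (2026) obtains error $O(n^{-1/2})$ for stochastic policies and $O(\log n/n)$ for deterministic ones. Lu et al. (2026) obtain $O(1/n)+O(\delta)$ for deterministic policies with uniformly small regret on the goals attached to one transition. Khetarpal et al. (2026) let a deterministic agent fail, but independently across goals. Our hypothesis allows the failures to be placed adversarially. Under partial observability, Cifuentes (2026) uses goals on latent states, and Goyal and Yadav (2026) treat optimal agents with resets.

Our constructions adapt known tools. Phase bets are one-bit random Fourier features (Raginsky and Lazebnik, 2009; Boufounos, 2012) of an empirical kernel. Stable bets are related to stable random projections (Indyk, 2006; Li et al., 2013), and their analysis is an overlap calculation of the kind used for the random energy model (Derrida and Toulouse, 1985). Mixing thresholds to obtain a quadratic loss is classical (Schervish, 1989) and also appears in Nayebi's Theorem 3. We further use the counting argument of Plotkin (1960), the paired perturbations of Paninski (2008), and the fair coin of von Neumann (1951).

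## 3 Notation and Constants

An environment is a stationary, fully observed, communicating kernel $P$ on finite sets $\mathcal S,\mathcal A$, each of size at least two. Its *rows* are $P_{sa}=P(\cdot\mid s,a)$. Fix a start state and two distinct actions $L,R$.

For probability vectors, let $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$ and $H^2(\mu,\nu)=1-\sum_x\sqrt{\mu(x)\nu(x)}$. Recall that $\mathrm{TV}^2\le2H^2$. With uniform averages, define
$$d(P,Q)=\mathbb E_{s,a}\mathrm{TV}(P_{sa},Q_{sa}),\qquad \mathrm{err}(P,Q)=\mathbb E_{s,a,s'}|P_{sa}(s')-Q_{sa}(s')|=\frac{2\,d(P,Q)}{|\mathcal S|}.$$
Nayebi's theorem bounds $\mathrm{err}$. We write $\|P-Q\|_2$ for the Euclidean norm over all entries.

The regret of a policy on a goal is $1-V^\pi/V^\star$, where $V^\pi$ and $V^\star$ are its success probability and the optimal one. It is $0$ if $V^\star=0$. Policies depend measurably on the goal. The letters $c,C,C_0,C_1$ denote positive absolute constants.

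## 4 Optimal world model recovery in fully observed environments

**Definition 1 (Goals with $n$ attempts).** A goal is a finite rooted tree, traversed from time $0$, with three kinds of node.

- At a *choice node*, the next action must be $L$ or $R$, and it selects a child. Any other action fails.
- An *attempt node* is labelled by a row $(s,a)$. It waits for the next execution of $a$ in $s$, and the resulting state selects a child.
- A *leaf* has a prize $w\in[0,1]$. The goal succeeds if an independent lottery with probability $w$ pays.

Each path has at most $n$ attempt nodes. Never reaching a leaf counts as failure. A goal is *lottery-free* if all prizes are $0$ or $1$.

A *bet* has one choice node, the root, and both branches attempt the same fixed list of rows. It is *plain* if $L$ wins on some set of outcome lists and $R$ wins on the complement.

Counting bets are plain. Every plain bet is a composite goal of depth $O(n)$ in the language of Richens et al. (2025), and has $V^\star\ge1/2$.

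**Diagnostic setup.** Let $g$ be a goal rooted at a choice node, and let $q_g$ be the probability that the policy starts with $L$. For a candidate kernel $Q$, let $u_L,u_R$ be the values of the two branches, computed by backward induction. Define
$$\rho_g(Q)=1-\frac{q_gu_L+(1-q_g)u_R}{\max\{u_L,u_R\}},\tag{1}$$
with $\rho_g(Q)=0$ if both values vanish. As in Nayebi's Lemma 1, this is the mass on the worse branch times the *gap* $|u_L-u_R|/\max\{u_L,u_R\}$. Given a distribution of goals, our estimator is
$$\widehat P\in\arg\min_Q\mathcal R(Q),\qquad \mathcal R(Q)=\mathbb E_g\,\rho_g(Q).\tag{2}$$
For both families below, the denominator in (1) is positive for all $Q$. So $\mathcal R$ is continuous and a minimizer exists.

A *plan* selects a child at every choice node. We identify it with the policy that follows those selections and otherwise acts uniformly at random.

**Lemma 1 (Reduction to the first action).** In every environment, each plan achieves its value in the tree, and some plan is optimal. On a goal rooted at a choice node, any policy has regret at least $\rho_g(P)$. Hence average regret at most $\bar\delta$ implies $\mathcal R(\widehat P)\le\mathcal R(P)\le\bar\delta$.

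It remains to find goals on which no policy can have low regret for two distant kernels.

### 4.1 Recovery from plain bets

A counting bet concerns one transition, so an agent can concentrate its errors on a few transitions. We make every bet depend on all of them.

**Definition 2 (Phase bets).** Let $n=m|\mathcal S||\mathcal A|$ with $m\ge1$ an integer. Fix $\beta\in(0,\frac14]$ and put $\sigma=\beta m/\sqrt n$. Independently draw $\xi$ uniformly from $[-\sigma,\sigma]^{\mathcal S\times\mathcal A\times\mathcal S}$ and $\phi$ uniformly from $[0,2\pi]$. Label a kernel by
$$\ell(Q)=L\ \text{ if }\cos(\langle\xi,Q\rangle+\phi)\ge0,\qquad \ell(Q)=R\ \text{ otherwise}.$$
The bet attempts each row $m$ times. The agent wins if its first action is the label of the resulting empirical kernel.

**Theorem 1 (Plain bets: recovery at constant average regret).** If a stochastic policy has average regret at most $\bar\delta\le\frac14-\beta$ on phase bets, then
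$$\|\widehat P-P\|_2\le\frac{C|\mathcal S||\mathcal A|}{\beta^2}\left(\sqrt{\frac{\bar\delta}{n}}+\frac1n\right).$$
In particular, $\mathrm{err}(\widehat P,P)\le C\beta^{-2}\sqrt{|\mathcal A|}\,\big(\sqrt{\bar\delta/n}+1/n\big)$.

For example, an agent may fail completely on any fifth of these goals and solve the rest. Every transition probability is still determined to within $O(n^{-1/2})$.

### 4.2 Dimension-free recovery

Normalized regret depends only on the ratio of the branch values. Heavy-tailed prizes make this ratio sensitive to a change of kernel in any dimension.

**Stable-prize setup.** Let $\Omega$ be finite and $r>1$. For $b\in\{L,R\}$ and $x\in\Omega$, draw independent positive stable variables $W_b(x)$ with $\mathbb E e^{-tW}=\exp(-t^{1/r})$. Let $W_{\max}$ be the largest. Independently draw $\lambda\in(0,1)$ with density $6\lambda(1-\lambda)$, and set
$$w_L(x)=\frac{(1-\lambda)W_L(x)}{W_{\max}},\qquad w_R(x)=\frac{\lambda W_R(x)}{W_{\max}}.$$
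Fix any rule $q$ mapping the prizes to a probability of choosing $L$. For a distribution $\mu$ on $\Omega$, let $\mathcal R_r(\mu)$ be the expectation of (1) with $u_b=\sum_xw_b(x)\mu(x)^r$.

**Lemma 2 (Regret controls Hellinger distance).** For every $q,\mu,\nu$,
$$\mathcal R_r(\mu)+\mathcal R_r(\nu)\ge\frac{r-1}{2r}H^2(\mu,\nu).$$

For integer $r$, repeating an experiment produces the power $\mu(x)^r$.

**Definition 3 (Stable bets).** Let $n=rm$ with integers $r\ge2$ and $m\ge1$. Draw $m$ independent uniform rows, and stable prizes on $\Omega=\mathcal S^m$. The bet runs through this list of rows $r$ times. Branch $b$ has prize $w_b(x)$ if all runs give the same outcome list $x$, and prize $0$ otherwise.

**Theorem 2 (Stable bets: dimension-free recovery).** If a stochastic policy has average regret at most $\bar\delta<\delta_r:=\frac{r-1}{4r}$ on stable bets, then
$$\mathbb E_{s,a}H^2(\widehat P_{sa},P_{sa})\le\frac rn\log\frac1{1-\bar\delta/\delta_r}.$$
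In particular, for $r=2$ and $\bar\delta\le1/16$,
$$d(\widehat P,P)\le7\sqrt{\bar\delta/n},\qquad \mathrm{err}(\widehat P,P)\le\frac{14}{|\mathcal S|}\sqrt{\bar\delta/n}.$$

Here $n$ may be much smaller than the number of rows. Since $\delta_r\to1/4$, a suitable $r$ covers every $\bar\delta<1/4$.

Nayebi uses lotteries in his threshold bets, but not in his Theorem 1. We can remove them at a logarithmic cost.

**Corollary 1 (No lotteries).** For even $n$, there is a distribution of lottery-free goals with $O(n\log|\mathcal S|)$ attempts with the following property. Suppose some row of $P$ is not a point mass, the average regret is at most $\bar\delta$, and $\bar\delta+|\mathcal S|^{-n}\le1/16$. Then the first-action probabilities determine an estimate with
$$d(\widehat P,P)\le7\sqrt{(\bar\delta+|\mathcal S|^{-n})/n}.$$

### 4.3 Matching lower bounds

Call an error $\varepsilon$ *unavoidable at regret $\bar\delta$* if one policy has average regret at most $\bar\delta$ in two environments with $d(P,Q)\ge2\varepsilon$. Any estimator, even one that reads the whole policy, then errs by at least $\varepsilon$ in one of them.

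**Theorem 3 (No goal distribution does better).** Fix $\mathcal S$, $\mathcal A$, $n$ and any distribution of goals with $n$ attempts.

1. Error $\frac1{28}\sqrt{\bar\delta/n}$ is unavoidable at every regret $\bar\delta\in(0,1]$.
2. If the goals are bets, error $(4\bar\delta-1)/28$ is unavoidable at every regret $\bar\delta\in(\frac14,\frac12]$.
3. If the goals are plain bets, error $1/(6n)$ is unavoidable at regret $0$.
4. If the goals are plain bets and $|\mathcal S|$ is even, error $1/4$ is unavoidable at regret $3n/\sqrt{|\mathcal S|}$.

By part 1, Theorem 2 is optimal up to a universal constant for $\bar\delta\le1/16$. By parts 1 and 3, Theorem 1 is optimal in $n$ and $\bar\delta$ among plain bets. Part 2 shows that the threshold $1/4$ is sharp. Part 4 shows that plain bets cannot give Theorem 2.

## 5 Uniform Predictive Recovery under Partial Observability

**Setup.** We use Nayebi's report-bit interface for a finite POMDP with observation set $\mathcal O$. For a history $h$ and an action sequence $\mathbf a\in\mathcal A^k$, let $\mu_{h,\mathbf a}$ be the law of the next $k$ observations. Put $\Lambda=k\log|\mathcal O|+3$, and draw stable prizes on $\mathcal O^k$ with $r=1+1/\Lambda$.

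The agent reports $b\in\{L,R\}$. The sequence $\mathbf a$ is executed once, and the prize is $w_b(o_{1:k})$. Define $\widehat\mu_{h,\mathbf a}$ as in (2), minimizing over laws on $\mathcal O^k$ and averaging over the prizes.

**Theorem 4 (Simultaneous recovery and memory necessity).** Draw $(h,\mathbf a)$ from any distribution, independently of the prizes. If the average regret is at most $\bar\delta$, then
$$\mathbb E_{h,\mathbf a}\max_{E\subseteq\mathcal O^k}\big(\widehat\mu_{h,\mathbf a}(E)-\mu_{h,\mathbf a}(E)\big)^2\le22\Lambda\bar\delta.$$
Suppose also that the policy depends on history only through a memory $M$, and that $M(h)=M(h')$. Then for each $\mathbf a$, its regret averaged over the prizes and these two histories is at least $\mathrm{TV}(\mu_{h,\mathbf a},\mu_{h',\mathbf a})^2/(22\Lambda)$.

Nayebi's Theorem 3 controls the squared error on a randomly drawn test. For uniformly random events, passing from that average to the maximum costs a factor $|\mathcal O|^k$. Here the factor is $O(k\log|\mathcal O|)$, and no resets are needed.

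## 6 Other task families: counting bets and worst-case regret

Under the exact hypothesis of Nayebi's Theorem 1, his own estimator achieves the best possible rate.

**Proposition 1 (Sharp rate for counting bets).** Draw $(s,a,s')$ and $k\in\{0,\dots,n\}$ uniformly. Let $L$ win if at most $k$ of $n$ attempts of $(s,a)$ give $s'$, and let $R$ win otherwise. Let $q_k$ be the probability of choosing $L$. If the average regret is at most $\bar\delta$, the estimator $\widehat P_{sa}(s')=\frac1n\big(\sum_k(1-q_k)-\frac12\big)$, clipped to $[0,1]$, satisfies
$$\mathrm{err}(\widehat P,P)\le3\bar\delta+3\sqrt{\bar\delta}\,n^{-1/4}+7/n.$$
For $|\mathcal S|=2$ and $\bar\delta\in[0,1]$, error $c(\bar\delta+\sqrt{\bar\delta}\,n^{-1/4}+1/n)$ is unavoidable.

We can also measure what is lost by assuming only average regret.

**Proposition 2 (Worst-case regret).** Suppose a stochastic policy has regret at most $\delta<\frac12$ on every bet with $n$ attempts, lotteries included. Put $t=\frac2n\log\frac1{1-2\delta}$. Every kernel $Q$ with $\sup_g\rho_g(Q)\le\delta$ satisfies $e^{-t}P\le Q\le e^tP$ entrywise, and so $d(P,Q)\le t$. Error $\delta/(28n)$ is unavoidable even if the regret is at most $\delta$ on every goal with $n$ attempts.

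For small regret, the optimal rate is therefore $\delta/n$ under a worst-case guarantee and $\sqrt{\bar\delta/n}$ under an average one.

## 7 Discussion

The additive regret term in the earlier selection theorem comes from its task family. With suitably chosen bets, any average regret below $1/4$ forces the recovered model to converge, at a rate that cannot be improved.

These are identifiability results. We give no efficient algorithm for (2), and we do not show that the agent uses the recovered model internally. Stable bets have long descriptions and may have exponentially small success probabilities, so Theorem 2 relies on regret being normalized. Phase bets have neither drawback, but the best dependence on $|\mathcal S|$ and $|\mathcal A|$ for plain bets remains open. Our lower bounds count scored transitions and are not claimed for all temporal-logic formulas of depth $n$.

# Supplementary Material

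## A Proof of Lemma 1

In a finite communicating environment, uniformly random actions execute every row infinitely often. A plan therefore reaches a leaf almost surely. By the strong Markov property, an attempt of $(s,a)$ has conditional law $P_{sa}$. So the plan achieves its value in the tree.

Give each node its backward-induction value, and give failure the value $0$. Under any policy, the value of the current node is a bounded nonnegative supermartingale. Success from a node therefore has probability at most its value, and the maximizing plan attains this bound. At a root choice node, we get $V^\star=\max\{u_L,u_R\}$ and $V^\pi\le q_gu_L+(1-q_g)u_R$. ∎

## B Proof of Theorem 1

We use the nonuniform Berry–Esseen inequality (Bikelis, 1966). Let $Z=\sum_iX_i$ be a sum of independent centered variables with total variance $v^2>0$, and let $G\sim N(0,v^2)$. Then for all $x$,
$$|\Pr(Z\le x)-\Pr(G\le x)|\le\frac{C_1\sum_i\mathbb E|X_i|^3}{(v+|x|)^3}.\tag{3}$$
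Taking limits gives the same bound for strict inequalities.

Let $Q$ be any kernel with $\mathcal R(Q)\le\bar\delta$. By Lemma 1, both $P$ and $\widehat P$ qualify. Let $\widetilde Q$ be the empirical kernel sampled from $Q$, and put $Z=\langle\xi,\widetilde Q-Q\rangle$. Given $\xi$, this is a sum of $n$ independent centered terms, each bounded by $2\sigma/m\le n^{-1/2}$. Its variance satisfies $v^2\le n\sigma^2/m^2=\beta^2$.

Let $B$ equal $L$ with probability $q_g$ and $R$ otherwise, independently of $\widetilde Q$. Write $\omega_Q=\Pr(B\ne\ell(Q)\mid\xi,\phi)$. Let $t_Q$ be the distance from $\langle\xi,Q\rangle+\phi$ to the zeros of the cosine. Given $\xi$, it is uniform on $[0,\pi/2]$.

**1. The policy usually chooses the label.** Two phases at circular distance $\tau\in[0,\pi]$ receive different labels with probability $\tau/\pi$ over $\phi$. Hence
$$\Pr(\ell(\widetilde Q)\ne\ell(Q))\le\mathbb E|Z|/\pi\le\beta/3.$$
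By (1), $q_gu_L+(1-q_g)u_R\ge u_{\ell(Q)}-\rho_g(Q)$. Averaging gives $\Pr(B\ne\ell(\widetilde Q))\le\bar\delta+\beta/3$. Therefore
$$\mathbb E\omega_Q\le\bar\delta+2\beta/3\le\tfrac14-\beta/3.\tag{4}$$

**2. The margin is at least linear in $t_Q$.** Fix $\xi,\phi$, and write $t=t_Q$ and $D=2u_{\ell(Q)}-1$. We claim that
$$t\ge C_0/\sqrt n\quad\Longrightarrow\quad D\ge t/(6\pi),\qquad C_0:=96C_1.\tag{5}$$
If $v=0$, then $D=1$. Otherwise, after possibly replacing $Z$ by $-Z$, we have $D=\mathbb E\,\mathrm{sgn}\sin(t+Z)$, with signs at the zeros set by the label convention. Put $D_G=\mathbb E\,\mathrm{sgn}\sin(t+G)$ and $\kappa=\max\{v,t\}\le\pi/2$.

Run Brownian motion from $t$ for time $v^2$. The function $\mathrm{sgn}\sin$ is odd about $0$ and about $\pi$, so paths that hit either point contribute zero to $D_G$. Thus $D_G$ is the probability of staying in $(0,\pi)$. The path avoids $0$ up to time $v^2$ with probability $\Pr(|G|<t)$. Run indefinitely, it hits $\pi$ before $0$ with probability $t/\pi$. By concavity of the normal distribution function on $[0,\infty)$,
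$$D_G\ge\Pr(|G|<t)-\frac t\pi\ge\frac{0.68\,t}{\kappa}-\frac{t}{2\kappa}\ge\frac t{6\kappa}.$$

Now apply (3) at the points $k\pi-t$ for $k\in\mathbb Z$. We have $\sum_i\mathbb E|X_i|^3\le v^2/\sqrt n$, and $|k\pi-t|\ge|k|\kappa$ for $k\ne0$. Hence
$$|D-D_G|\le\frac{2C_1}{\sqrt n}\sum_k\frac{v^2}{(v+|k\pi-t|)^3}\le\frac{2C_1}{\kappa\sqrt n}\Big(1+2\sum_{k\ge1}k^{-3}\Big)\le\frac{8C_1}{\kappa\sqrt n}.$$
For $t\ge C_0/\sqrt n$, this gives $D\ge t/(12\kappa)$, which proves (5).

When $D>0$, we have $\rho_g(Q)\ge\omega_QD$. Splitting according to whether $t_Q\ge C_0/\sqrt n$ yields
$$\mathbb E[\omega_Qt_Q]\le6\pi\bar\delta+\frac{C_0^2}{\pi n}.\tag{6}$$

**3. Distant kernels often have different labels.** Put $\Delta=\widehat P-P$ and $\chi=(1+\sigma^2\|\Delta\|_2^2/3)^{-1/2}$. Let $\tau$ be the distance from $\langle\xi,\Delta\rangle$ to $2\pi\mathbb Z$.

We have $|\sin y/y|\le(1+y^2/3)^{-1/2}$. This is equivalent to $\csc^2y\ge y^{-2}+\frac13$, which follows from the positive Laurent coefficients of $\csc^2$ for $|y|<\pi$ and is immediate otherwise. Multiplying over the coordinates of $\xi$ gives $|\mathbb E\cos k\tau|\le\chi$ for all integers $k\ge1$. The Fourier series of the triangle wave then gives
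$$\Pr(\ell(P)\ne\ell(\widehat P))=\frac{\mathbb E\tau}\pi=\frac12-\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\mathbb E\cos k\tau}{k^2}\ge\frac{1-\chi}2.$$
By (4), the left side is at most $\frac12-\frac{2\beta}3$. Hence $\chi\ge\beta$.

**4. From labels to kernels.** Given $\xi$, the two labels differ when a zero of the cosine lies on the shorter arc between the two phases. Its position $x\in(0,\tau)$ along the arc has density $1/\pi$. On this event, $\omega_P+\omega_{\widehat P}=1$ and $\min\{t_P,t_{\widehat P}\}=\min\{x,\tau-x\}$. Therefore
$$\mathbb E[\omega_Pt_P+\omega_{\widehat P}t_{\widehat P}]\ge\frac{\mathbb E\tau^2}{4\pi}\ge\frac{\mathbb E(1-\cos\tau)}{2\pi}\ge\frac{1-\chi}{2\pi}.$$
By (6), $1-\chi\le C(\bar\delta+1/n)$. It follows that
$$\frac{\sigma^2\|\Delta\|_2^2}3=\frac{1-\chi^2}{\chi^2}\le\frac{2C(\bar\delta+1/n)}{\beta^2}.$$
Substituting $\sigma=\beta\sqrt n/(|\mathcal S||\mathcal A|)$ proves the first bound. The second follows from $\mathrm{err}(\widehat P,P)\le\|\Delta\|_2/(|\mathcal S|\sqrt{|\mathcal A|})$. ∎

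## C Proof of Lemma 2

Put $\alpha=1/r$, $f=\mu^r$ and $f'=\nu^r$. Define
$$U=\sum_xW_L(x)f_x,\qquad V=\sum_xW_R(x)f_x,\qquad z=\frac U{U+V}.$$
Define $U',V',z'$ from $f'$ using the same weights.

**1. Averaging over the threshold.** Fix the weights, and suppose by symmetry that $z>z'$. For $\lambda\in(z',z)$, branch $L$ is better under $\mu$ and branch $R$ is better under $\nu$. The two gaps are
$$\frac{z-\lambda}{(1-\lambda)z}\qquad\text{and}\qquad\frac{\lambda-z'}{\lambda(1-z')}.$$
Whatever $q$ is, the two regrets sum to at least the smaller gap. Moreover,
$$\frac\lambda z\ge\frac{\lambda-z'}{z-z'},\qquad\frac{1-\lambda}{1-z'}\ge\frac{z-\lambda}{z-z'}.$$
So each gap, multiplied by the density $6\lambda(1-\lambda)$, is at least $6(\lambda-z')(z-\lambda)/(z-z')$. Integrating over $(z',z)$ and then over the weights gives
$$\mathcal R_r(\mu)+\mathcal R_r(\nu)\ge\mathbb E(z-z')^2.\tag{7}$$

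**2. An exact overlap formula.** Let $Y=2z-1=(U-V)/(U+V)$ and $Y'=2z'-1$. The pairs $(U,U')$ and $(V,V')$ are independent, with common Laplace transform
$$\Phi(t,t')=e^{-\psi(t,t')},\qquad\psi(t,t')=\sum_x(tf_x+t'f'_x)^\alpha.$$
Write $1/(U+V)=\int_0^\infty e^{-t(U+V)}dt$, and similarly for the primed variables. Fubini's theorem applies because $|YY'|\le1$. It gives
$$\mathbb EYY'=\iint2(\Phi\,\partial_t\partial_{t'}\Phi-\partial_t\Phi\,\partial_{t'}\Phi)\,dt\,dt'=\iint-2(\partial_t\partial_{t'}\psi)\,e^{-2\psi}\,dt\,dt'.$$
Here $-\partial_t\partial_{t'}\psi=\alpha(1-\alpha)\sum_xf_xf'_x(tf_x+t'f'_x)^{\alpha-2}$, where terms with $f_xf'_x=0$ are omitted.

Substitute $(t,t')=y(\theta,1-\theta)$, with Jacobian $y$, and put $c_x(\theta)=\theta f_x+(1-\theta)f'_x$. Since $\int_0^\infty2\alpha y^{\alpha-1}e^{-2Ky^\alpha}dy=1/K$ for $K>0$,
$$\mathbb EYY'=(1-\alpha)\int_0^1\frac{\sum_xf_xf'_x\,c_x(\theta)^{\alpha-2}}{\sum_xc_x(\theta)^\alpha}\,d\theta.\tag{8}$$
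Taking $\mu=\nu$ shows that $\mathbb EY^2=\mathbb EY'^2=1-\alpha$.

**3. Bounding the overlap.** By concavity, the denominator in (8) is at least $\theta\sum_x\mu(x)+(1-\theta)\sum_x\nu(x)=1$. Also $\int_0^1c_x^{-2}d\theta=1/(f_xf'_x)$. Jensen's inequality for the power $1-\alpha/2$ gives
$$f_xf'_x\int_0^1c_x^{\alpha-2}d\theta\le(f_xf'_x)^{\alpha/2}=\sqrt{\mu(x)\nu(x)}.$$
Thus $\mathbb EYY'\le(1-\alpha)(1-H^2(\mu,\nu))$, and
$$\mathbb E(z-z')^2=\tfrac14\mathbb E(Y-Y')^2\ge\tfrac{1-\alpha}2H^2(\mu,\nu).$$
Combining this with (7) proves the lemma. ∎

## D Proofs of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2

Condition on the list of rows. Let $\mu$ and $\nu$ be the product laws of one run under $P$ and $\widehat P$. All $r$ runs equal $x$ with probability $\mu(x)^r$ or $\nu(x)^r$, respectively, so Lemma 2 applies.

The affinity $1-H^2$ is multiplicative over products, and the rows are drawn independently. Put $\eta=\mathbb E_{s,a}H^2(\widehat P_{sa},P_{sa})$. Averaging over the list and using Lemma 1 gives
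$$2\bar\delta\ge2\delta_r\big(1-(1-\eta)^m\big)\ge2\delta_r(1-e^{-m\eta}).$$
Rearranging proves the first bound.

For $r=2$, use $-\log(1-y)\le(2\log2)y$ on $[0,\frac12]$. This gives $d(\widehat P,P)^2\le2\eta\le(64\log2)\bar\delta/n\le49\bar\delta/n$. ∎

### D.2 Proof of Corollary 1

Take $r=2$ and $k=\lceil8n\log_2|\mathcal S|\rceil+13$. In a stable bet $g$, replace each leaf of prize $w$ by the following subtree.

The agent names a row using $\lceil\log_2(|\mathcal S||\mathcal A|)\rceil$ choice nodes, and unused names fail. It then makes $k$ pairs of attempts of that row, and fails if any pair has equal outcomes. Otherwise each pair gives one bit, according to which outcome comes first in a fixed order on $\mathcal S$. The bits encode $I\in\{1,\dots,2^k\}$, and the agent wins if $I\le\lceil2^kw\rceil$.

The resulting goal $\tilde g$ is lottery-free and has $n+2k$ attempts. Conditional on no ties, $I$ is uniform. So the subtree has value $\kappa\,2^{-k}\lceil2^kw\rceil$, where
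$$\kappa=\max_{s,a}(1-\|P_{sa}\|_2^2)^k>0.$$
The factor $\kappa$ is common to all subtrees and cancels in (1).

Set $q_g:=q_{\tilde g}$, and let $w_{\min}$ be the least positive prize of $g$. Rounding multiplies each branch value by a factor in $[1,1+2^{-k}/w_{\min}]$. Hence
$$\rho_g(P)\le\rho_{\tilde g}(P)+\min\{1,2^{-k}/w_{\min}\}\le\rho_{\tilde g}(P)+2^{-k/4}w_{\min}^{-1/4}.$$

For $r=2$, each weight has the law of $1/(2G^2)$ with $G$ standard normal. A ratio of two weights is therefore a squared Cauchy variable, whose moment of order $1/4$ is $\sqrt2$. There are fewer than $4|\mathcal S|^n$ ordered pairs of weights. Also $w_{\min}\ge\lambda(1-\lambda)W_{\min}/W_{\max}$ and $\mathbb E[1/(\lambda(1-\lambda))]=6$. Thus
$$\mathbb Ew_{\min}^{-1/4}\le6^{1/4}\cdot4\sqrt2\,|\mathcal S|^n\le9|\mathcal S|^n.$$
By Lemma 1 and the choice of $k$, $\mathcal R(P)\le\bar\delta+|\mathcal S|^{-n}$ for the original stable bets. The proof of Theorem 2 uses only this bound on $\mathcal R(P)$, so it applies. ∎

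## E Proof of Theorem 3

All environments below are communicating and have action-dependent transitions, as Nayebi requires.

Fix a nonempty proper subset $B\subset\mathcal S$. Put $B_L=B$, and $B_a=\mathcal S\setminus B$ for $a\ne L$. For $\theta\in[\frac12,\frac32]$, let $P^\theta_{sa}$ spread mass $p=e^\theta/(1+e^\theta)$ uniformly on $B_a$, and mass $1-p$ uniformly on its complement. For an integer $J\ge1$, set $\theta_j=\frac12+j/J$ for $0\le j\le J$. Since $dp/d\theta\ge1/7$, distinct grid environments are at distance $d\ge1/(7J)$.

**1. The rate.** Fix a goal. The value of a plan in $P^\theta$ is a nonnegative combination of terms $p^i(1-p)^{i'}$ with $i+i'\le n$. Multiplying by $(1+e^\theta)^n$ gives a polynomial in $e^\theta$ with nonnegative coefficients and degree at most $n$. Unless the polynomial is zero, its logarithm is convex in $\theta$ with derivative in $[0,n]$. If every plan gives the zero polynomial, the goal contributes no regret.

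Otherwise, let $\pi_j$ be the first optimal plan at $\theta_j$ in a fixed order. Let $F_j$ be the corresponding logarithm, and put $y_j=F_j'(\theta_j)$. Convexity, optimality of $\pi_j$, and convexity again give
$$F_j(\theta_{j+1})\ge F_j(\theta_j)+\frac{y_j}J\ge F_{j+1}(\theta_j)+\frac{y_j}J\ge F_{j+1}(\theta_{j+1})-\frac{y_{j+1}-y_j}J.$$
Since $1-e^{-x}\le x$,
$$\text{regret of }\pi_j\text{ in }P^{\theta_{j+1}}\ \le\ (y_{j+1}-y_j)/J.\tag{9}$$
These $J$ bounds sum to at most $n/J$. After averaging over goals, some $\pi_j$ therefore has average regret at most $n/J^2$ at $\theta_{j+1}$. It has zero regret at $\theta_j$. Take $J=\lceil\sqrt{n/\bar\delta}\rceil\le2\sqrt{n/\bar\delta}$.

**2. The threshold.** For each bet, select an optimal branch in each of the $J+1$ grid environments. The fraction of pairs that disagree is at most
$$\frac{(J+1)^2/4}{J(J+1)/2}=\frac12+\frac1{2J}.$$
So some fixed pair disagrees with at most this probability over bets. Let the policy toss a fair coin between the two selected branches, and then act uniformly. In either environment, its regret is $0$ when they agree and at most $\frac12$ otherwise. Its average regret is thus at most $\frac14+\frac1{4J}$. Take $J=\lceil1/(4\bar\delta-1)\rceil\le2/(4\bar\delta-1)$.

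**3. The resolution of plain bets.** Arrange the states in a cycle. In $P$, action $L$ advances and all other actions stay put. In $P'$, these roles are reversed. Put $Q=(1-\varepsilon)P+\varepsilon P'$ with $\varepsilon=1/(3n)$, so that $d(P,Q)=1/(3n)$.

Under $Q$, a bet produces the same outcome list as under $P$ with probability at least $2/3$. The branch that wins in $P$ is therefore optimal in both.

**4. Plain bets in high dimension.** Pair the states and draw a uniform sign $\zeta_j$ for each pair. In every row of $P^\zeta$, give the two states of pair $j$ the masses $(1\pm\zeta_j/2)/|\mathcal S|$, swapping them when $a=L$. Then $d(P^\zeta,P^{-\zeta})=\frac12$.

Flipping one sign changes each row by $1/|\mathcal S|$ in total variation, so it changes $u_L$ by at most $n/|\mathcal S|$. The Efron–Stein inequality gives $\mathrm{Var}\,u_L\le n^2/(8|\mathcal S|)$. Hence
$$\mathbb E_\zeta|u_L(P^\zeta)-u_L(P^{-\zeta})|\le n/\sqrt{2|\mathcal S|}.$$
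On a plain bet, a plan optimal for $P$ satisfies
$$\text{regret in }Q\ \le\ 4\,|u_L(P)-u_L(Q)|.\tag{10}$$
Indeed, this regret is at most $4|u_L(Q)-\frac12|$, and it vanishes unless $\frac12$ lies between the two values. Averaging over bets gives a $\zeta$ for which the $P^\zeta$-optimal policy has average regret at most $3n/\sqrt{|\mathcal S|}$ in $P^{-\zeta}$. ∎

## F Proof of Theorem 4

Fix $(h,\mathbf a)$ and put $N=|\mathcal O|^k$. For a law $\mu$, let $\mu^\circ$ be the probability vector proportional to $\mu^{1/r}$. The branch values $\sum_xw_b(x)\mu(x)$ are a common multiple of $\sum_xw_b(x)\mu^\circ(x)^r$. So Lemma 2 gives
$$H^2(\mu^\circ,\nu^\circ)\le2r\Lambda\,(\mathcal R(\mu)+\mathcal R(\nu)).$$

Let $x=(\mu^\circ)^{r/2}$ and $y=(\nu^\circ)^{r/2}$. Then $\sqrt\mu=x/\|x\|_2$ and $\sqrt\nu=y/\|y\|_2$. By convexity, $\|x\|_2^2$ and $\|y\|_2^2$ are at least $N^{1-r}$. The map $t\mapsto t^r$ is $r$-Lipschitz on $[0,1]$, so
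$$H^2(\mu,\nu)=1-\frac{\langle x,y\rangle}{\|x\|_2\|y\|_2}\le\frac{\|x-y\|_2^2}{2\|x\|_2\|y\|_2}\le r^2N^{r-1}H^2(\mu^\circ,\nu^\circ).$$
Since $r^3N^{r-1}\le\exp((3+\log N)/\Lambda)=e$ and $4e<11$,
$$\mathrm{TV}(\mu,\nu)^2\le11\Lambda\,(\mathcal R(\mu)+\mathcal R(\nu)).\tag{11}$$

For the first claim, apply (11) to $\mu_{h,\mathbf a}$ and $\widehat\mu_{h,\mathbf a}$, use $\mathcal R(\widehat\mu_{h,\mathbf a})\le\mathcal R(\mu_{h,\mathbf a})$, and average. For the second, equal memories give the same rule $q$, so (11) applies to $\mu_{h,\mathbf a}$ and $\mu_{h',\mathbf a}$. ∎

## G Proofs of Propositions 1 and 2

### G.1 Proof of Proposition 1

**1. Upper bound.** We follow Nayebi's median argument with a sharper count of low-margin thresholds. Fix an entry $p$. Let $F$ be the distribution function of $\mathrm{Bin}(n,p)$, and put $v^2=np(1-p)$. For $0<\gamma\le\frac14$, let $K_\gamma=\{k:|F(k)-\frac12|<\gamma\}$. This set is empty if $v=0$.

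For $k\in K_\gamma$, Cantelli's inequality shows that $y=(k-np)/v$ satisfies $|y|\le\sqrt3$. On this range, the standard normal distribution function $\Phi_0$ satisfies $|\Phi_0(y)-\frac12|\ge|y|/4$. The Berry–Esseen theorem with constant below $\frac12$ (Shevtsova, 2011) gives $|F(k)-\Phi_0(y)|\le1/(2v)$. Hence $|k-np|\le4\gamma v+2$, and
$$|K_\gamma|\le4\gamma\sqrt n+5.$$

Let $\omega_k$ be the mass on the worse branch, counting $L$ as better in a tie. The sum $\sum_k(1-q_k)$ differs from the lower binomial median by at most $\sum_k\omega_k$, and that median is within $1$ of $np$. Outside $K_\gamma$ the gap is at least $4\gamma/(1+2\gamma)$, so $\omega_k\le(\frac1{4\gamma}+\frac12)\rho_g(P)$. Averaging and using $(n+1)/n\le2$ gives
$$\mathrm{err}(\widehat P,P)\le\frac{4\gamma}{\sqrt n}+\frac{\bar\delta}{2\gamma}+\bar\delta+\frac7n.$$
Take $\gamma=\frac14\min\{1,\sqrt{\bar\delta}\,n^{1/4}\}$, or let $\gamma\to0$ if $\bar\delta=0$.

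**2. Lower bound.** Use the two-state kernels $P^\theta$ with $p\in[0.65,0.8]$. Optimal bets are determined by the lower medians of $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,1-p)$. Each median is monotone in $p$ and has at most $n$ jumps. So two parameters $c/n$ apart share an optimal policy.

Next, let $1/n\le\varepsilon\le0.15$. The corresponding medians at $p=0.65$ and $p=0.65+\varepsilon$ differ by at most $n\varepsilon+2\le3n\varepsilon$. At each threshold between them, a plan optimal for one parameter has regret at most $\min\{1,C\sqrt n\,\varepsilon\}$ at the other, by (10) and Pinsker's inequality. Its average regret is thus at most $3\varepsilon\min\{1,C\sqrt n\,\varepsilon\}$.

This is at most $\bar\delta$ for $\varepsilon=c\max\{\bar\delta,\sqrt{\bar\delta}\,n^{-1/4}\}$ with $c$ small. If that value is below $1/n$, the first example already suffices. ∎

### G.2 Proof of Proposition 2

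Fix a row and drop it from the notation. Suppose $P(x)Q(y)>e^tP(y)Q(x)$ for some states $x,y$. Attempt the row $n$ times. Give $L$ a prize $w_L>0$ if all outcomes are $x$, and give $R$ a prize $w_R>0$ if all outcomes are $y$. All other prizes are zero.

The product of $u_R(P)/u_L(P)$ and $u_L(Q)/u_R(Q)$ is less than $e^{-nt}=(1-2\delta)^2$. We can therefore choose $w_R/w_L$ so that both ratios are below $1-2\delta$. The two kernels then prefer opposite branches, each with gap above $2\delta$. This contradicts $\rho_g(P)+\rho_g(Q)\le2\delta$.

Hence $P(x)Q(y)\le e^tP(y)Q(x)$ for all $x,y$. Summing over $y$ gives $P\le e^tQ$, and summing over $x$ gives $Q\le e^tP$. In particular, $d(P,Q)\le1-e^{-t}\le t$.

For the lower bound, assume $\delta>0$. The right side of (9) is at most $n/J$ for every goal. Take $J=\lceil n/\delta\rceil\le2n/\delta$. ∎
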